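# Screening Many Tailoring Variables with an Actor-Critic Contextual Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile health study that learns its policy online is also expected to report which contextual variables are worth keeping. The theory for the actor-critic bandit of Lei, Lu, Tewari and Murphy treats a fixed number of variables with fixed effects. We ask what the algorithm reports when there are many weak candidates. We assume Gaussian contexts, a correct linear reward model, a small average treatment effect, and a burn-in that occupies a fixed fraction of the study. We derive the exact limit as the number of variables $d$ grows at any rate with $d\log T=o(T)$, where $T$ is the number of decision points. The critic's coefficients are normal, but they are inflated and more variable than their standard errors indicate. The Wald test of no effect modification has type I error tending to one. The distortion is given by a planar differential equation, and it also occurs under greedy and $\varepsilon$-greedy sampling. We find the sharp signal strengths at which classical inference recovers, which show that a convergent policy and a stable design are not enough. Finally, we give an estimator that restores valid intervals with the precision of a fair-coin trial.

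## 1 Introduction

A just-in-time adaptive intervention decides whether to prompt a user on the basis of sensor and self-report data. Studies such as HeartSteps (Klasnja et al., 2015) record many variables that could guide this decision, and each one costs battery life or attention. Lei et al. (2017) proposed an actor-critic algorithm with this cost in mind. A linear critic estimates the reward, and a logistic actor chooses treatments under a constraint that preserves treatment variety. Confidence intervals computed afterwards indicate which variables can be dropped.

Their theory, like that of Chen et al. (2021) for $\varepsilon$-greedy sampling, holds the dimension and the effects fixed. The policy then converges, the design is stable in the sense of Lai and Wei (1982), and least squares behaves classically. When effects are comparable to their standard errors, the fixed-dimensional limits are instead non-normal and depend on the algorithm (Zhang et al., 2020; van den Akker et al., 2025). Neither theory covers the situation in which screening is most needed, that of *many* candidates, each with a weak effect.

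This article solves that case. Normality returns as the dimension grows, but with the wrong mean and the wrong variance. The picture resembles that of Sur and Candès (2019) for logistic regression. Their distortion requires a dimension proportional to the sample size, whereas ours appears however slowly the dimension grows.

The cause is a feedback loop through the intercept. The actor treats in contexts where the estimated effect is high, so the difference between the mean contexts of the two arms lines up with the estimation noise. Least squares responds by lowering the baseline intercept. This pushes the estimated effects further in the same direction, and the actor then acts on them.

Section 2 states the model and Section 3 describes the algorithm. Section 4 presents the limit laws, the thresholds and the corrected estimator, and compares them with earlier work. Section 5 evaluates the formulas. All proofs are in the supplementary material.

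## 2 Screening Tailoring Variables as a High-Dimensional Problem

At decision point $t$ the algorithm sees a context $S_t\in\mathbb R^d$, chooses $A_t\in\{0,1\}$ and receives a reward $R_t$. Put $g_t=(1,S_t)$ and $Y_t=2A_t-1$. Coordinates are numbered $0,\dots,d$, and $e_0$ is the intercept direction. We write $x_\circ=x-x_0e_0$, and we call $x$ a *slope vector* if $x_0=0$.

**Assumption 1** (Gaussian contexts and linear reward). The $S_t$ are i.i.d. $\mathcal N(0,I_d)$, independent of the past, and
$$R_t=g_t^\top\alpha+Y_t\,g_t^\top\beta+\sigma\xi_t .$$
Here $\sigma>0$ is fixed. The error $\xi_t$ is independent of $(S_t,A_t)$ and the past. Its law is fixed, with mean 0, variance 1 and a finite fourth moment.

This is the form of the i.i.d. simulation model of Lei et al. (2017). The average treatment effect is $2\beta_0$, and variable $j$ modifies the effect when $\beta_j\ne0$. The parameters $d,\alpha,\beta$ may depend on $T$.

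**Assumption 2** (Growing dimension and burn-in). As $T\to\infty$, we have $d\to\infty$ and $d\log T/T\to0$. The first $t_0=\lceil s_0T\rceil$ actions are fair coin flips, where $s_0\in(0,1)$ is fixed.

The simulations of Lei et al. have $s_0=0.1$ and $s_0=0.04$.

### 2.1 The Signal Strength

In a fair-coin trial each $\beta_j$ has standard error about $\sigma/\sqrt T$. The root mean square of the effect modifiers in these units is
$$\gamma_T=\sqrt{T/d}\;\|\beta_\circ\|/\sigma .$$

**Assumption 3** (Small average effect). $\sqrt T\,\beta_0=o(\sqrt d)$.

A deterministic unit slope vector $u$ is called *typical* if $|u^\top\beta|=O(\|\beta_\circ\|/\sqrt d)$. The coordinate vector of any variable with $\beta_j=0$ is typical.

The algorithms below are equivariant under affine changes of the context. The results therefore apply to any nondegenerate Gaussian context distribution, once the parameters are expressed in standardized coordinates.

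## 3 Collecting the Data: the Self-Tuned Actor-Critic Algorithm

We study the version used in the experiments of Lei et al. (2017), which tunes the penalty online and does not clip the fitted reward. We retune at every decision point. We also omit the ridge term, which serves to ensure invertibility and is not needed after the burn-in.

**The critic** computes the least squares estimate $(\hat\alpha_t,\hat\beta_t)$ from the features $f_i=(g_i,Y_ig_i)$, $i\le t$.

**The actor** treats with probability $\{1+\exp(-\hat\theta_t^\top g_{t+1})\}^{-1}$. Write $\tau(x)=\tanh(x/2)$. Up to a term free of $\theta$, the estimated regularized reward is
$$\frac1t\sum_{i\le t}\Big\{g_i^\top\hat\beta_t\;\tau(\theta^\top g_i)-\lambda(\theta^\top g_i)^2\Big\}.\tag{1}$$
The algorithm finds the smallest $\lambda>0$ for which a maximizer of (1) satisfies the variety constraint
$$\frac1t\sum_{i\le t}(\theta^\top g_i)^2\le K,\tag{2}$$
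and takes such a maximizer as $\hat\theta_t$. The constant $K>0$ is fixed. Lei et al. use $K=0.1(\log9)^2$.

If either step is undefined, a fair coin is used. Ties are broken by a fixed rule applied after an independent uniform rotation of the contexts.

Our results also cover $\varepsilon$-greedy sampling with the same critic and a fixed $\varepsilon\in[0,1)$. For both algorithms, the conditional mean of $Y_{t+1}$ given $S_{t+1}$ and the history $\mathcal F_t$ is $\psi(\vartheta_t^\top g_{t+1})$, with the notation of Table 1. During the burn-in $\vartheta_t=0$.

| Algorithm | $\psi(x)$ | $\vartheta_t$ |
|---|---|---|
| Actor-critic | $\tau(\sqrt K x)$ | $\hat\theta_t/\sqrt K$ |
| $\varepsilon$-greedy | $(1-\varepsilon)\operatorname{sign}(x)$ | $\hat\beta_t/\lVert\hat\beta_{t,\circ}\rVert$ |

*Table 1: The two sampling rules.*

The algorithm enters the critic's limit only through the number
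$$c=\mathbb E[Z\psi(Z)]\in\big(0,\sqrt{2/\pi}\,\big],\qquad Z\sim\mathcal N(0,1).$$

At the end of the study, classical inference uses the covariance matrix $\sigma^2(\sum_t f_tf_t^\top)^{-1}$, as in Theorem 2 of Lei et al. Let $\mathrm{se}(\cdot)$ denote the resulting standard errors, and let $\hat V$ be the block belonging to $\beta_1,\dots,\beta_d$. Define
$$Q_T=(\hat\beta_{T,\circ}-\beta_\circ)^\top\hat V^{-1}(\hat\beta_{T,\circ}-\beta_\circ),\qquad Z_T=\frac{\hat\alpha_{T,0}-\alpha_0}{\mathrm{se}(\hat\alpha_{T,0})}.$$
The Wald ellipsoid refers $Q_T$ to $\chi^2_d$, and the interval for the baseline refers $Z_T$ to $\mathcal N(0,1)$. Both are exact under a fixed policy with Gaussian errors. All results below remain true when $\sigma$ is estimated from the residuals.

## 4 Limit Laws and Inference for the Actor-Critic Algorithm

### 4.1 Exact Limits under Weak Signals

For $\gamma\ge0$ and $s\in[s_0,1]$, consider the system
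$$\ell'=\frac{c\,(s+k\ell)}{N},\qquad q'=\frac{2c\,\{(1+\gamma^2s)\ell+kq\}}{N},\qquad \ell(s_0)=q(s_0)=0,\tag{3}$$
where
$$k=\frac{\ell}{s^2-q},\qquad N=\sqrt{(1+\gamma^2s)(s+2k\ell)+k^2q}.$$
At time $sT$, the quantity $q$ is the squared length of the context imbalance between the arms, and $\ell$ measures its alignment with the noise. Set
$$\kappa=1+k(1)\ell(1),\qquad \nu^2=N(1)^2-\kappa^2\gamma^2 .$$

**Lemma 1.** *System (3) has a unique solution on $[s_0,1]$, and $1<\kappa<\nu$.*

**Theorem 1** (Limit law of the critic). *Let Assumptions 1–3 hold, and let $\gamma_T\to\gamma\in[0,\infty)$. The following hold for either algorithm.*

*(a) For every typical $u$, we have $\sqrt T\,\mathrm{se}(u^\top\hat\beta_T)/\sigma\to1$ in probability, and*
$$\frac{u^\top\hat\beta_T-\kappa\,u^\top\beta}{\mathrm{se}(u^\top\hat\beta_T)}\Rightarrow\mathcal N(0,\nu^2).$$

*(b) $Q_T/d\to\kappa$ and $Z_T/\sqrt d\to-\sqrt{\kappa-1}$ in probability.*

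So each useless variable is selected too often. The coverage of the Wald ellipsoid and of the baseline interval tends to zero, and the Wald test of $\beta_\circ=0$ has type I error tending to one. These conclusions hold even if 99% of the study is spent on coin flips.

The same equation describes the learned policy and its reward. Let $V(\vartheta)$ be the average reward of the policy $\psi(\vartheta^\top g)$.

**Corollary 1** (Limit law of the actor). *Under the conditions of Theorem 1,*
$$\sum_{t=0}^{T-1}\{V(\vartheta_t)-V(0)\}=\sigma\sqrt{dT}\,\{\gamma^2\ell(1)+o_p(1)\}.$$
*For the actor-critic algorithm and every typical $u$,*
$$N(1)\sqrt{d/K}\;u^\top\hat\theta_T-\kappa\sqrt T\,u^\top\beta/\sigma\Rightarrow\mathcal N(0,\nu^2).$$

When there is no effect modification, the constants have a closed form in the limit of a short burn-in.

**Corollary 2** (The null constants). *For $\gamma=0$, as $s_0\downarrow0$,*
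$$\kappa\to\kappa_0=\Big(1-\frac{8c^2}{9}\Big)^{-1/2},\qquad \nu^2\to\nu_0^2=\frac{\kappa_0(\kappa_0+1)}{3-\kappa_0}.$$

### 4.2 Sharp Thresholds for Classical Inference

Once $\gamma_T\to\infty$, the policy converges and the design stabilizes. In fixed dimension this would be enough for classical inference. Put $\bar c=c(1-s_0)$ and $\Theta=\bar c^2/(1-\bar c^2)$.

**Theorem 2** (Three thresholds). *Let Assumptions 1 and 2 hold, with $d^2\log T=o(T)$ and $\sqrt T\beta_0=O(1)$. Consider either algorithm.*

*(a) Suppose $\gamma_T\to\infty$. Then $\|\vartheta_T-\beta_\circ/\|\beta_\circ\|\|\to0$ in probability. The matrix $T^{-1}\sum_tf_tf_t^\top$ is within $o_p(1)$, in operator norm, of a deterministic matrix with eigenvalues in $[1-\bar c,1+\bar c]$. Moreover,*
$$\frac{Q_T-d}{\sqrt{2d}}=\zeta_T+\{\Theta+o_p(1)\}\frac{\sqrt{d/2}}{\gamma_T^2},\qquad Z_T=\zeta_T'-\{\sqrt\Theta+o_p(1)\}\frac{\sqrt d}{\gamma_T},$$
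*where $\zeta_T$ and $\zeta_T'$ each converge in law to $\mathcal N(0,1)$.*

*(b) Nominal 95% coverage is attained in the limit*

- *by the interval for a typical $u^\top\beta$ if and only if $\gamma_T\to\infty$;*
- *by the Wald ellipsoid if and only if $\gamma_T/d^{1/4}\to\infty$;*
- *by the interval for $\alpha_0$ if and only if $\gamma_T/d^{1/2}\to\infty$.*

*In the last two cases, coverage tends to zero when the corresponding ratio does.*

### 4.3 An Efficient Correction

At any one time, the policy looks at a single direction of the context. It is enough to reweight that direction and the intercept.

Let $\Pi_t$ be the orthogonal projection onto the span of $e_0$ and $\vartheta_{t-1}$. Write
$$\pi_t(a)=P(A_t=a\mid\mathcal F_{t-1},S_t),\qquad\bar\pi_t(a)=P(A_t=a\mid\mathcal F_{t-1}).$$
We take the context distribution as known, so $\bar\pi_t(a)$ is a one-dimensional Gaussian integral. Define
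$$\tilde g_t=(I-\Pi_t)g_t+\frac{\bar\pi_t(A_t)}{\pi_t(A_t)}\,\Pi_tg_t,\qquad \tilde\mu^a=\Big(\sum_{t:A_t=a}\tilde g_tg_t^\top\Big)^{-1}\sum_{t:A_t=a}\tilde g_tR_t .$$
The corrected estimator is $\tilde\beta=(\tilde\mu^1-\tilde\mu^0)/2$. It is computed after the study and does not change the treatments. Let $n_a$ be the number of times action $a$ was taken.

**Theorem 3** (Valid inference at full precision). *Let Assumptions 1 and 2 hold, with $\beta$ arbitrary. Use the actor-critic algorithm, or $\varepsilon$-greedy with $\varepsilon>0$. For every typical $u$,*
$$\frac{u^\top(\tilde\beta-\beta)}{(\sigma/2)\sqrt{1/n_0+1/n_1}}\Rightarrow\mathcal N(0,1).$$
*If Assumption 3 also holds, the denominator is $\sigma T^{-1/2}\{1+o_p(1)\}$.*

With Gaussian errors and all other parameters known, the Fisher information for $u^\top\beta$ is $\sigma^{-2}\sum_t\mathbb E(u^\top g_t)^2=T/\sigma^2$ under every sampling rule. Under Assumption 3 the corrected estimator thus attains the information bound. In the setting of Theorem 1, least squares misses this bound even after division by $\kappa$, because $\nu>\kappa$.

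These results differ from the closest earlier work in three ways.

First, Nie et al. (2018) showed that adaptive sampling biases sample means downward. Khamaru et al. (2021) and Lattimore (2023) showed that it can cost a single coordinate a factor of $\sqrt d$, and Lin et al. (2023) bounded this cost by the number of adaptively chosen coordinates. The possibility of a $\sqrt d$ loss is therefore due to them. Their lower bounds use designs built for the purpose. Theorems 1 and 2 show that least squares suffers this loss under standard algorithms with i.i.d. contexts, and they give its exact constant and its effect on the other coefficients.

Second, positive results in growing dimension give sufficient conditions for inference, such as sparsity (Duan et al., 2024) or directional stability (Shen et al., 2026). Exact high-dimensional analyses of Gaussian bandits have addressed Bayes regret (Singhvi et al., 2026) and the spectrum of the design (Manikantan and Bhattacharjee, 2026). We know of no earlier high-dimensional limit law for the coefficients of a bandit whose policy fails to converge, nor of the thresholds in Theorem 2.

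Third, our correction is an adaptive linear estimating equation in the sense of Ying et al. (2023); see also Deshpande et al. (2018). The new element is the choice of instrument. The propensity-based estimators of Chen et al. (2021) and Zhang et al. (2021) weight whole observations, which costs precision. For example, for a useless variable under balanced $\varepsilon$-greedy sampling, the weighted least squares variance formula of Chen et al. gives $\sigma^2/\{T\varepsilon(2-\varepsilon)\}$. Theorem 3 gives $\sigma^2/T$.

## 5 Numerical Illustration

Table 2 evaluates the formulas of Corollary 2; the entries are not simulation results. The last column is the limiting probability that a nominal 5% test selects a given useless variable.

| Algorithm | $c$ | $\kappa_0$ | $\nu_0^2$ | Type I error |
|---|---|---|---|---|
| Actor-critic, $K=0.1(\log 9)^2$ | 0.31 | 1.05 | 1.10 | 0.06 |
| $\varepsilon$-greedy, $\varepsilon=0.2$ | 0.64 | 1.25 | 1.61 | 0.12 |
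| Greedy | 0.80 | 1.52 | 2.58 | 0.22 |

*Table 2: Null constants in the limit of a short burn-in.*

The variety constraint of Lei et al. keeps the error of a single test close to nominal. Merely keeping treatment probabilities in $[0.1,0.9]$, as the second row does, more than doubles it. In all three rows the type I error of the joint test tends to one.

## 6 Conclusion

We have found the exact behavior of the actor-critic algorithm with many weak tailoring variables. Adaptive sampling distorts classical inference even when the model is correct and observations far outnumber variables. Reweighting two directions at each decision point restores valid screening with no first-order loss of precision.

The analysis has several limits. First, it uses Gaussian contexts, and Theorems 1 and 2 require a small average effect. Second, Corollary 2 lets $s_0\downarrow0$ after $T\to\infty$, and we make no claim for a burn-in of arbitrary sublinear length. Third, we have not analyzed the bootstrap intervals that Lei et al. recommend for the policy parameter. Finally, the case of $d$ proportional to $T$ remains open.

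## References

Ben Arous, G., Gheissari, R. and Jagannath, A. (2022). High-dimensional limit theorems for SGD: effective dynamics and critical scaling. *NeurIPS*.

Chen, H., Lu, W. and Song, R. (2021). Statistical inference for online decision making: in a contextual bandit setting. *JASA* 116. arXiv:2010.07283.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Duan, C., Ma, W., Jiang, J. and Xia, D. (2024). Regret minimization and statistical inference in online decision making with high-dimensional covariates. arXiv:2411.06329.

El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS* 110.

Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

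Klasnja, P. et al. (2015). Microrandomized trials: an experimental design for developing just-in-time adaptive interventions. *Health Psychology* 34.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lei, H., Lu, Y., Tewari, A. and Murphy, S. A. (2017). An actor-critic contextual bandit algorithm for personalized mobile health interventions. arXiv:1706.09090.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Manikantan, S. and Bhattacharjee, A. (2026). Adaptive random matrices in Gaussian bandits: spectral universality and selection-induced outliers. arXiv:2609.30321.

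Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Singhvi, P., Zou, Y. and Bhattacharjee, A. (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.

Sur, P. and Candès, E. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.

van den Akker, R., Werker, B. and Zhou, B. (2025). Valid post-contextual bandit inference. arXiv:2505.13897.

Ying, M., Khamaru, K. and Zhang, C.-H. (2023). Adaptive linear estimating equations. *NeurIPS*.

Zhang, K., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *NeurIPS*.

Zhang, K., Janson, L. and Murphy, S. A. (2021). Statistical inference with M-estimators on adaptively collected data. *NeurIPS*.

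# Supplementary Material

## A Preliminary Lemmas

Throughout, $s=t/T$ and $\eta=\sqrt{d\log T/T}$. Matrix norms are operator norms unless stated otherwise. Rescale the parameters as
$$b=\sqrt{T/d}\,\frac{\beta}{\sigma},\qquad \hat b_t=\sqrt{T/d}\,\frac{\hat\beta_t}{\sigma},\qquad x_t=\sqrt{T/d}\,\frac{\hat\alpha_t-\alpha}{\sigma},\qquad y_t=\hat b_t-b.$$
Write $b_\circ=\gamma_T\bar b$, where $\bar b$ is a unit slope vector. If $b_\circ=0$, choose $\bar b$ orthogonal to the direction $u$ under study. Define
$$G_t=\frac1T\sum_{i\le t}g_ig_i^\top,\qquad M_t=\frac1T\sum_{i\le t}Y_ig_ig_i^\top,$$
$$U_t=\frac1{\sqrt{dT}}\sum_{i\le t}g_i\xi_i,\qquad W_t=\frac1{\sqrt{dT}}\sum_{i\le t}Y_ig_i\xi_i .$$
The normal equations are
$$G_tx_t+M_ty_t=U_t,\qquad M_tx_t+G_ty_t=W_t.\tag{4}$$

Let $\mathcal M(\vartheta)=\mathbb E[\psi(\vartheta^\top g)gg^\top]$ and $\bar M_t=T^{-1}\sum_{i=0}^{t-1}\mathcal M(\vartheta_i)$. For a slope vector $m$, put $L(m)=e_0m^\top+me_0^\top$. This matrix has trace zero and norm $\|m\|$. Finally, let
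$$\Gamma_t(\theta)=\frac1t\sum_{i\le t}\tau'(\theta^\top g_i)g_ig_i^\top,\qquad\Gamma(\theta)=\mathbb E\,\Gamma_t(\theta).$$
This section uses only Assumptions 1 and 2.

**Lemma 2** (Concentration). *The following bounds hold uniformly over $t_0\le t\le T$.*

*(a) $\|G_t-sI\|+\|M_t-\bar M_t\|=O_p(\eta)$. For fixed $R$, also $\sup_{\|\theta\|\le R}\|\Gamma_t(\theta)-\Gamma(\theta)\|=O_p(\eta)$.*

*(b) For any predictable sequence with $\|a_i\|\le1$, we have $\sum_{i\le t}\langle a_i,W_i-W_{i-1}\rangle=O_p(d^{-1/2})$, and likewise for $U$.*

*(c) The quantities $\|U_t\|^2-s$, $\|W_t\|^2-s$ and $\langle U_t,W_t\rangle-d^{-1}\operatorname{tr}\bar M_t$ are $O_p(d^{-1/2})$.*

*Proof.* (a) Fix $t$, $\theta$ and a unit vector. The quadratic form of each matrix difference is a normalized sum of martingale differences that are conditionally sub-exponential with a universal constant. By Bernstein's inequality, it exceeds $H\eta$ in absolute value with probability at most $2\exp(-c'H^2d\log T)$, where $c'>0$ depends only on $s_0$.

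Take a union bound over $t$, a $1/4$-net of the unit sphere, and a $T^{-3}$-net of the $\theta$-ball. There are $\exp\{O(d\log T)\}$ terms, so a large constant $H$ suffices. With probability tending to one, $\max_i\|g_i\|^3\le T^2$. On that event $\Gamma_t$ and $\Gamma$ are $O(T^2)$-Lipschitz, which extends the bound to the whole ball.

(b) Since $Y_i^2=1$, the increments of both $U$ and $W$ have conditional mean zero and conditional covariance $I/(dT)$. Apply Doob's inequality.

(c) Expand each product into increments. The off-diagonal terms form martingales, such as $\sum_i\langle U_{i-1},W_i-W_{i-1}\rangle$, with variance $O(1/d)$. The diagonal terms are $(dT)^{-1}\sum_i\|g_i\|^2\xi_i^2$, or the same sum with a factor $Y_i$. Their compensators are $s(d+1)/d$ and $d^{-1}\operatorname{tr}\bar M_t$, and the compensated sums have variance $O(1/T)$. Apply Doob's inequality again. ∎

Let $v_t=\hat b_{t,\circ}/\|\hat b_{t,\circ}\|$, with $v_t=0$ if this is undefined. Put
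$$m_t=\frac cT\sum_{t_0\le i<t}v_i .$$
This sequence is predictable and satisfies $\|m_t\|\le cs$.

Let $\mathcal E$ be the event on which the bounds of Lemma 2 hold with a fixed constant $H$, with $a_i=e_0$, $a_i=\bar b$ and $a_i=m_i$ in part (b). Its probability is arbitrarily close to one for large $H$ and $T$. Below, $C$, $O(\cdot)$ and $o(\cdot)$ refer to bounds on $\mathcal E$ for large $T$. They are uniform in $t$ and may depend on $H$, $s_0$ and $\psi$.

Summation by parts and Lemma 2(b) give
$$\langle m_t,W_t\rangle=\frac cT\sum_{t_0\le i<t}\langle v_i,W_i\rangle+O(d^{-1/2}),\tag{5}$$
and the same identity holds for $U$.

**Lemma 3** (The design of one step). *For every $\vartheta$ and every unit slope vector $v$,*
$$\|\mathcal M(\vartheta)-cL(v)\|\le C\|\vartheta-v\|.$$

*Proof.* Write $\vartheta=\rho_0e_0+\rho w$, with $\rho\ge0$ and $w$ a unit slope vector. Separating the Gaussian coordinate along $w$ gives
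$$\mathcal M(\vartheta)=a_0I+a_1L(w)+a_2ww^\top,\qquad (a_0,a_1,a_2)=\mathbb E\big[\psi(\rho_0+\rho Z)\,(1,Z,Z^2-1)\big].\tag{6}$$
Since $\|\mathcal M(\vartheta)\|\le1$, we may assume $\|\vartheta-v\|\le1/2$. The $a_j$ are smooth in $(\rho_0,\rho)$ for $\rho>0$, because a change of variable moves both parameters into the Gaussian density. As $\psi$ is odd, they equal $(0,c,0)$ at $(\rho_0,\rho)=(0,1)$. Each of $|\rho_0|$, $|\rho-1|$ and $\|w-v\|$ is at most $2\|\vartheta-v\|$, and the claim follows. ∎

**Lemma 4** (The actor follows the critic). *On $\mathcal E$, if $t\ge t_0$ and $\hat b_{t,\circ}\ne0$, then*
$$\|\vartheta_t-v_t\|\le C\big(|\hat b_{t,0}|/\|\hat b_{t,\circ}\|+\eta\big).$$

*Proof.* This is immediate for $\varepsilon$-greedy. For the actor, rescaling $\hat\beta_t$ only rescales the selected $\lambda$. We may therefore replace $\hat\beta_t$ by $v+\varrho e_0$, where $v=v_t$ and $\varrho=\hat b_{t,0}/\|\hat b_{t,\circ}\|$.

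Put $r=\sqrt K$ and $\iota=|\varrho|+\eta$. Constraint (2) gives $\|\hat\theta_t\|\le2r$, so we may assume that $\iota$ is below a small constant.

**Part 1: the population problem.** Let $\phi(\rho)=\mathbb E[Z\tau(\rho Z)]$. On $[0,\infty)$ its derivative is positive and decreasing, and $\phi(0)=0$. Put $a=v^\top\theta$. Gaussian integration by parts gives
$$F(\theta):=\mathbb E[v^\top g\;\tau(\theta^\top g)]=a\,\mathbb E\,\tau'(\theta^\top g)\le\phi(\max\{a,0\}).$$
For the inequality, note that $\theta^\top g$ is $aZ$ plus an independent variable. The function $\tau'$ is positive, even and unimodal, so a shift cannot increase $\mathbb E\,\tau'(aZ)$. Also $F(\rho v)=\phi(\rho)$.

Define $\lambda_\rho=\phi'(\rho)/(2\rho)$, which is continuous and strictly decreasing in $\rho>0$. Let $J_\rho(\theta)=F(\theta)-\lambda_\rho\|\theta\|^2$. Then
$$J_\rho(\rho v)-J_\rho(\theta)\ge\tfrac12\lambda_\rho\|\theta-\rho v\|^2.\tag{7}$$
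For $a\ge0$, this follows from $\phi(a)\le\phi(\rho)+2\lambda_\rho\rho(a-\rho)$. For $a<0$, it follows from $J_\rho(\theta)\le-\lambda_\rho\|\theta\|^2$ and $J_\rho(\rho v)\ge\lambda_\rho\rho^2$.

**Part 2: the empirical problem.** For $\rho\in[r/2,2r]$, let $\hat J_\rho$ be the objective (1) with $\lambda=\lambda_\rho$. Its first term is at most 2 by the Cauchy–Schwarz inequality, and $\hat J_\rho(0)=0$. Hence all maximizers, and also $\rho v$, lie in the ball of radius $R=\max\{2r,\,2\lambda_{2r}^{-1/2}\}$. We use this $R$ in the definition of $\mathcal E$.

On that ball,
$$\nabla(\hat J_\rho-J_\rho)=(\Gamma_t-\Gamma)v+\varrho\,\Gamma_te_0-2\lambda_\rho(G_t/s-I)\theta=O(\iota).$$
By (7), every maximizer satisfies $\|\theta-\rho v\|^2\le C\iota\|\theta-\rho v\|$. It is therefore within $C\iota$ of $\rho v$. Its empirical norm $(\theta^\top G_t\theta/s)^{1/2}$ is within $C_1\iota$ of $\rho$, for a constant $C_1$.

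**Part 3: the search over $\lambda$.** At $\rho=r-2C_1\iota$ every maximizer satisfies (2), and at $\rho=r+2C_1\iota$ none does. Adding the optimality inequalities for two penalties shows that the empirical norm of a maximizer cannot increase with $\lambda$. Also, a limit of feasible maximizers is a feasible maximizer. So the smallest feasible penalty exists, and it equals $\lambda_\rho$ for some $\rho$ with $|\rho-r|\le2C_1\iota$. Thus $\|\hat\theta_t-rv\|\le C\iota$. ∎

The next lemma is the rotation argument used by El Karoui et al. (2013) and Sur and Candès (2019). Write $X^\perp$ for the part of $X$ orthogonal to $e_0$ and $\bar b$.

**Lemma 5** (Rotation). *Let $X$ be a deterministic multiple of $\hat b_T$, $\vartheta_T$, $m_T$ or $\tilde\beta$, plus a deterministic multiple of $b$. For every typical $u$,*
$$\sqrt d\,u^\top X=O(1)\langle X,\bar b\rangle+\|X^\perp\|\,\zeta_T,\qquad\zeta_T\Rightarrow\mathcal N(0,1).$$

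*Proof.* Apply to every $g_t$ an orthogonal map that fixes $e_0$ and $\bar b$, and hence fixes $\beta$. Keep the errors and the action randomization, and rotate the tie-breaking accordingly. By (4) and induction on $t$, the actions are unchanged and $X$ is transformed by the same map.

The law of the contexts is invariant under this map. So, given its length, $X^\perp$ is uniform on a sphere in a space of dimension $d-1$. Since $u^\top\bar b=O(d^{-1/2})$, we have $\|u^\perp\|\to1$. A coordinate of a uniform unit vector, multiplied by $\sqrt d$, is asymptotically standard normal. ∎

## B Reduction to the Context Imbalance

We now show that, to first order, the design remembers the policy only through $m_t$. Define
$$\ell_t=\langle m_t,W_t\rangle,\qquad q_t=\|m_t\|^2,\qquad k_t=\frac{\ell_t}{s^2-q_t},\qquad h_t=sb_\circ+W_t+k_tm_t,$$
and put
$$\delta=\eta+\frac{d^{-1/2}+|b_0|}{1+\gamma_T}.$$
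Assumptions 2 and 3 give $\delta\to0$.

**Lemma 6.** *Let Assumptions 1–3 hold, with no restriction on $\gamma_T$. On $\mathcal E$, for $t_0\le t\le T$,*
$$\|\vartheta_t-v_t\|+\|\bar M_t-L(m_t)\|+\|M_t-L(m_t)\|\le C\delta,$$
$$\|s\hat b_{t,\circ}-h_t\|\le C(\delta+d^{-1/2}),\qquad \|\hat b_{t,\circ}\|\ge(1+\gamma_T)/C .$$

*Proof.* Put
$$z_t=\langle m_t,U_t\rangle,\qquad D_t=\frac1T\sum_{t_0\le i<t}\|\vartheta_i-v_i\|,\qquad D_t^+=D_t+\frac{|z_t|}{1+\gamma_T}.$$
We argue by induction. Suppose that $v_i\ne0$ for $t_0\le i<t$, and that $D_t\le D^*$ for a sufficiently small constant $D^*$. This holds at $t=t_0$.

**Part 1: solving the normal equations.** Lemma 3 gives $\|\bar M_t-L(m_t)\|\le CD_t$. The matrix of system (4) is therefore within $C(D_t+\eta)$ of
$$\begin{pmatrix}sI&L(m_t)\\L(m_t)&sI\end{pmatrix},\tag{8}$$
whose smallest eigenvalue is $s-\|m_t\|\ge(1-c)s_0$. The two inverses differ by $O(D_t+\eta)$.

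The system with matrix (8) splits into one block for $(x_0,y_\circ)$ and one for $(y_0,x_\circ)$. Solving them gives, with errors $O(D_t+\eta)$,
$$x_{t,0}\approx\frac{sU_{t,0}-\ell_t}{s^2-q_t},\qquad y_{t,\circ}\approx\frac{W_{t,\circ}-x_{t,0}m_t}{s},\qquad y_{t,0}\approx\frac{sW_{t,0}-z_t}{s^2-q_t}.\tag{9}$$
Since $U_{t,0}$ and $W_{t,0}$ are $O(d^{-1/2})$, it follows that
$$\|s\hat b_{t,\circ}-h_t\|\le C(D_t+\eta+d^{-1/2}),\qquad |\hat b_{t,0}|\le|b_0|+C(|z_t|+D_t+\eta+d^{-1/2}).\tag{10}$$

**Part 2: the estimated slope stays away from zero.** By (10), $\|\hat b_{t,\circ}\|\ge\gamma_T-C_2$ for a constant $C_2$. If $\gamma_T\le2C_2+1$, we use instead
$$\langle s\hat b_{t,\circ},W_t\rangle=s+k_t\ell_t+O(D_t+\eta+d^{-1/2})\ge s_0/2,$$
which holds because $k_t\ell_t\ge0$. In both cases $\|\hat b_{t,\circ}\|\ge(1+\gamma_T)/C$. In particular $v_t\neq0$.

**Part 3: closing the induction.** Lemma 4 and (10) now give
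$$\|\vartheta_t-v_t\|\le C(\delta+D_t^+).\tag{11}$$
Since $L(m_t)$ has trace zero, Lemma 2(c) gives $|\langle W_t,U_t\rangle|\le C(D_t+d^{-1/2})$. Also $|\langle b_\circ,U_t\rangle|\le C\gamma_Td^{-1/2}$. Take the inner product of the first estimate in (10) with $U_t$, and divide by $s\|\hat b_{t,\circ}\|$. This yields
$$|\langle v_t,U_t\rangle|\le C(d^{-1/2}+\eta+D_t^+).\tag{12}$$

The same bounds hold at all earlier times. Sum (11), and insert (12) into the version of (5) for $U$. For $t'\le\min\{t+1,T\}$ we obtain
$$D_{t'}^+\le C\delta+\frac CT\sum_{t_0\le i<t'}D_i^+ .$$
Gronwall's inequality gives $D_{t'}^+\le Ce^C\delta$, which is below $D^*$ for large $T$. This completes the induction. The stated bounds follow from Parts 1 and 2 and from (11). ∎

We record the consequences at $t=T$. The block of (8) for $(x_0,y_\circ)$ is $\left(\begin{smallmatrix}1&m_T^\top\\m_T&I\end{smallmatrix}\right)$. The diagonal blocks of its inverse are $1/(1-q_T)$ and $(I-m_Tm_T^\top)^{-1}$. By (9),
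$$(I-m_Tm_T^\top)y_{T,\circ}=W_{T,\circ}-U_{T,0}m_T+O(\delta).$$
The Sherman–Morrison formula then gives
$$\frac{Q_T}{d}=\|W_T\|^2+\frac{(\ell_T-U_{T,0})^2}{1-q_T}+O(\delta+d^{-1}),\qquad \frac{Z_T}{\sqrt d}=\frac{U_{T,0}-\ell_T}{\sqrt{1-q_T}}+O(\delta).\tag{13}$$
For a typical $u$, Lemma 5 gives $u^\top m_T=o_p(1)$. Hence
$$T\,\mathrm{se}(u^\top\hat\beta_T)^2/\sigma^2=1+\frac{(u^\top m_T)^2}{1-q_T}+O(\delta)=1+o_p(1).\tag{14}$$

Finally, the residual sum of squares is $\sigma^2\{\sum_t\xi_t^2-d\langle x_T,U_T\rangle-d\langle y_T,W_T\rangle\}$. The burn-in alone bounds the matrix of (4) from below, so $x_T$ and $y_T$ are $O_p(1)$ even without Assumption 3. Thus $\hat\sigma^2/\sigma^2=1+O_p(T^{-1/2}+d/T)$. This error is negligible in each of the theorems.

## C Proofs of Lemma 1, Theorem 1 and Corollary 1

*Proof of Lemma 1.* The vector field is smooth where $q<s^2$ and $N>0$. Consider the maximal solution in this domain. Since $k\ell\ge0$, we have $\ell'>0$, so $\ell>0$ for $s>s_0$.

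Put $\Xi=\gamma^2+1/s$ and $q^\perp=q-\Xi\ell^2$. Direct calculation gives
$$N^2=\Xi(s+k\ell)^2+k^2q^\perp,\qquad (q^\perp)'=\frac{2ck}{N}\,q^\perp+\frac{\ell^2}{s^2}.\tag{15}$$
The second equation shows that $q^\perp>0$ for $s>s_0$. By the Cauchy–Schwarz inequality,
$$q'=\frac{2c\,\{\Xi\ell(s+k\ell)+kq^\perp\}}{N}\le2c\sqrt q .$$
Therefore $\ell^2\le q\le c^2(s-s_0)^2$ and $N^2\ge s_0$. The solution stays in a compact part of the domain, so it extends uniquely to $s=1$. There $\kappa=1+k\ell>1$, and (15) gives $\nu^2=\kappa^2+k^2q^\perp>\kappa^2$. ∎

*Proof of Theorem 1.* We track a closed set of inner products, as is done for high-dimensional stochastic gradient descent (Ben Arous et al., 2022). Let $p_t=\langle m_t,\bar b\rangle$.

By Lemma 6, $\|h_t\|$ is bounded below and $v_t=h_t/\|h_t\|+o(1)$. By Lemma 2, up to $o(1)$,
$$\langle h_t,W_t\rangle=s+k_t\ell_t,\qquad\langle h_t,\bar b\rangle=\gamma s+k_tp_t,\qquad\langle h_t,m_t\rangle=\gamma sp_t+\ell_t+k_tq_t,$$
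$$\|h_t\|^2=\gamma^2s^2+s+2k_t\ell_t+2\gamma sk_tp_t+k_t^2q_t .$$
The definition of $m_t$ gives
$$p_t=\frac cT\sum_{t_0\le i<t}\langle v_i,\bar b\rangle,\qquad q_t=\frac{2c}T\sum_{t_0\le i<t}\langle v_i,m_i\rangle+O(1/T).\tag{16}$$
Subtracting $\gamma$ times (5) from the first identity yields
$$p_t-\gamma\ell_t=\frac cT\sum_{t_0\le i<t}\frac{k_i}{\|h_i\|}(p_i-\gamma\ell_i)+o(1).$$
The coefficients are bounded, so Gronwall's inequality gives $p_t=\gamma\ell_t+o(1)$.

After this substitution, $\|h_t\|=N(s,\ell_t,q_t)+o(1)$. Equations (5) and (16) become the summed Euler scheme for (3), with a uniform $o(1)$ error. Both $(\ell_t,q_t)$ and the solution of (3) lie in $\{|\ell|\le2,\ 0\le q\le c^2s^2\}$, where the vector field is Lipschitz. A second use of Gronwall's inequality gives
$$\max_{t_0\le t\le T}\big\{|\ell_t-\ell(t/T)|+|q_t-q(t/T)|\big\}\to0\quad\text{in probability.}$$

Part (b) follows from (13), since $\kappa-1=\ell(1)^2/\{1-q(1)\}$.

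For part (a), we have $\langle\hat b_T,\bar b\rangle\to\gamma+\gamma k(1)\ell(1)=\kappa\gamma$ and $\|\hat b_{T,\circ}\|\to N(1)$. So $X=\hat b_T-\kappa b$ satisfies $\langle X,\bar b\rangle\to0$ and $\|X^\perp\|\to\nu$ in probability. Lemma 5 and (14) finish the proof. ∎

*Proof of Corollary 1.* We have $V(\vartheta)-V(0)=e_0^\top\mathcal M(\vartheta)\beta$. The cumulative gain is therefore $\sigma\sqrt{dT}\,e_0^\top\bar M_Tb$. By Lemma 6,
$$e_0^\top\bar M_Tb=\gamma_Tp_T+o_p(1)=\gamma^2\ell(1)+o_p(1).$$
Also $N(1)\vartheta_T=\hat b_{T,\circ}+o_p(1)$ in norm. Apply Lemma 5 to $X=N(1)\vartheta_T-\kappa b$. ∎

## D Proof of Corollary 2

Let $\gamma=0$, and put
$$X=\ell/s^{3/2},\qquad E=q^\perp/s^2,\qquad\Omega=\sqrt{(1-E)^2+X^2E}.$$
Then $q/s^2=X^2+E$, and
$$k\sqrt s=\frac{X}{1-E-X^2},\qquad 1+\frac{k\ell}s=\frac{1-E}{1-E-X^2},\qquad\frac N{\sqrt s}=\frac{\Omega}{1-E-X^2}.\tag{17}$$
In the time variable $\log(s/s_0)$, equations (3) and (15) become autonomous:
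$$\dot X=\frac{c(1-E)}{\Omega}-\frac32X,\qquad \dot E=\frac{2cXE}{\Omega}+X^2-2E.\tag{18}$$
The orbit starts at the origin and does not depend on $s_0$. By the proof of Lemma 1, it stays in the compact convex set
$$\mathcal D=\{X\ge0,\ E\ge0,\ X^2+E\le c^2\}.$$
Letting $s_0\downarrow0$ amounts to following this orbit for infinite time.

**Part 1: the equilibrium.** At an equilibrium, the first equation gives $c/\Omega=3X/\{2(1-E)\}$. Substituting into the second gives
$$X^2=\frac{2E(1-E)}{1+2E},\qquad\Omega^2=\frac{1-E^2}{1+2E},\qquad c^2=\frac{9E(1+E)}{2(1+2E)^2}.$$
The last identity says that $1-8c^2/9=(1+2E)^{-2}$. So $\mathcal D$ contains at most one equilibrium, and there $1+2E=\kappa_0$. At this point (17) gives $\kappa=1+2E=\kappa_0$ and
$$\nu^2=\frac{(1+E)(1+2E)}{1-E}=\frac{\kappa_0(\kappa_0+1)}{3-\kappa_0}.$$

**Part 2: convergence.** The function $(1-E)/\Omega$ is nonincreasing in $X\ge0$. Since $\Omega\ge1-E$,
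$$\frac{\partial}{\partial E}\frac E\Omega=\frac1\Omega+\frac{E\{2(1-E)-X^2\}}{2\Omega^3}\le\frac1{(1-E)^2}.$$
On $\mathcal D$ we have $1-E\ge1-c^2+X^2$. The divergence of (18) is therefore at most
$$-\frac72+\frac{2cX}{(1-c^2+X^2)^2}\le-\frac72+\frac{3\sqrt3}{8}\,\frac{c}{(1-c^2)^{3/2}}<-1,$$
where the last step uses $c^2\le2/\pi$.

By the Poincaré–Bendixson theorem, a bounded planar orbit with finitely many equilibria in its closure either converges to an equilibrium, or has a periodic orbit or a loop of connecting orbits in its limit set. Such a closed curve would enclose an invariant region of positive area inside the convex set $\mathcal D$. Negative divergence rules this out. The orbit therefore converges to the equilibrium of Part 1. ∎

## E Proof of Theorem 2

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Section 3.2). A sum of martingale differences converges in law to $\mathcal N(0,1)$ if the sum of the conditional variances tends to 1 and the sum of the conditional fourth moments tends to 0, both in probability.

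*Part (a).* Here $\delta=o(d^{-1/2})$. By Lemma 6, $\hat b_{t,\circ}=b_\circ+O(1)$, so $v_t=\bar b+O(1/\gamma_T)$. Let $\bar m_t=c(t-t_0)_+\bar b/T$. Then $m_t=\bar m_t+O(1/\gamma_T)$ and $q_T\to\bar c^2$. The claims about the policy and the design follow from Lemma 6 and (8).

We also have $\ell_t=O(d^{-1/2}+1/\gamma_T)=o(1)$, and hence $k_t=o(1)$. Thus $y_{t,\circ}=W_t/s+o(1)$, and
$$\langle v_t,W_t\rangle=\frac{\gamma_T\langle\bar b,W_t\rangle+1+o(1)}{\gamma_T+O(1)}=\langle\bar b,W_t\rangle+\frac{1+o(1)}{\gamma_T}.$$
Apply summation by parts to $\langle m_T-\bar m_T,W_T\rangle$. Its martingale part has variance
$$\frac1{dT}\sum_i\mathbb E\|m_i-\bar m_i\|^2=o(1/d),$$
by bounded convergence. We obtain
$$\ell_T=\bar c\,\langle\bar b,W_T\rangle+\frac{\bar c+o_p(1)}{\gamma_T}+o_p(d^{-1/2}).\tag{19}$$

Next,
$$\sqrt d\,\{U_{T,0}-\bar c\langle\bar b,W_T\rangle\}=T^{-1/2}\sum_i(1-\bar c\,Y_i\bar b^\top g_i)\xi_i .$$
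The conditional variances sum to $1+\bar c^2-2\bar c\,e_0^\top\bar M_T\bar b$, which tends to $1-\bar c^2$. The fourth moments sum to $O(1/T)$. So this sum converges in law to $\mathcal N(0,1-\bar c^2)$. With (13) and (19), this proves the expansion of $Z_T$. It also gives
$$\frac{d\,(\ell_T-U_{T,0})^2}{1-q_T}=\{\Theta+o_p(1)\}\frac d{\gamma_T^2}+o_p(\sqrt d).$$

Finally, the expansion in the proof of Lemma 2(c) gives
$$\frac{d\|W_T\|^2-d}{\sqrt{2d}}=\sqrt{2d}\sum_i\langle W_{i-1},W_i-W_{i-1}\rangle+o_p(1).$$
That proof applies to all $t\le T$. Hence the conditional variances on the right sum to $2T^{-1}\sum_i\|W_{i-1}\|^2\to1$, and the conditional fourth moments sum to $O_p(1/T)$. The right side is thus asymptotically standard normal. Substitution in (13) proves the expansion of $Q_T$.

*Part (b).* It suffices to consider subsequences along which $\gamma_T$, $\gamma_T/d^{1/4}$ and $\gamma_T/d^{1/2}$ converge in $[0,\infty]$.

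If $\gamma_T$ has a finite limit, Theorem 1 applies. The interval for $u^\top\beta$ undercovers because $\nu>1$, and the other two coverages tend to zero.

If $\gamma_T\to\infty$, then $y_{T,\circ}=W_T+o_p(1)$. Lemma 5 and (14) show that the interval for $u^\top\beta$ has nominal coverage. For the other two procedures, part (a) gives nominal coverage when the shift tends to zero. It gives strictly smaller coverage when the shift has a nonzero finite limit, and zero coverage when the shift diverges. ∎

## F Proof of Theorem 3

Write $w_t=\bar\pi_t(A_t)/\pi_t(A_t)$, so that $\tilde g_t=g_t+(w_t-1)\Pi_tg_t$.

For $\varepsilon$-greedy we have $\pi_t(a)\ge\varepsilon/2$. For the actor, (2) and Lemma 2(a) give $\max_t\|\hat\theta_t\|\le2\sqrt K$ with probability tending to one. We may therefore insert the predictable indicator of $\|\hat\theta_{t-1}\|\le2\sqrt K$ in the sums below. Moreover $1/\pi_t(a)\le1+\exp|\hat\theta_{t-1}^\top g_t|$.

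In both cases $\bar\pi_t(a)$ is bounded away from zero, and $w_t$ has bounded conditional moments of every order. In particular, $n_a/T=T^{-1}\sum_t\bar\pi_t(a)+O_p(T^{-1/2})$ is bounded away from zero in probability.

**Part 1: the weighted design is scalar.** Given $\mathcal F_{t-1}$, the vector $(I-\Pi_t)g_t$ is centered Gaussian with covariance $I-\Pi_t$. It is independent of $\Pi_tg_t$, and $\pi_t(a)$ is a function of $\Pi_tg_t$. Hence
$$\mathbb E\big[1\{A_t=a\}\,\tilde g_tg_t^\top\mid\mathcal F_{t-1}\big]=\bar\pi_t(a)(I-\Pi_t)+\bar\pi_t(a)\Pi_t=\bar\pi_t(a)I.$$

The unweighted part of $T^{-1}\sum_{A_t=a}\tilde g_tg_t^\top$ is $(G_T\pm M_T)/2$, with the plus sign for $a=1$. By Lemma 2(a) it is within $O_p(\eta)$ of its compensator. For the other part, $\Pi_t$ has rank at most two, so
$$\mathbb E\big[(w_t-1)^2\|\Pi_tg_t\|^2\|g_t\|^2\mid\mathcal F_{t-1}\big]\le Cd .$$
This part is therefore within $O_p(\sqrt{d/T})$ of its compensator in Frobenius norm. We conclude that
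$$\frac1T\sum_{t:A_t=a}\tilde g_tg_t^\top=\frac{n_a}{T}I+O_p(\eta).$$

**Part 2: the weights add negligible noise.** The martingale $\sum_{A_t=a}(w_t-1)\Pi_tg_t\xi_t$ has expected squared norm $O(T)$. Thus
$$\frac1{\sqrt{dT}}\sum_{t:A_t=a}\tilde g_t\xi_t=\frac{U_T\pm W_T}{2}+O_p(d^{-1/2}).$$
Together with Part 1, this gives
$$X:=\sqrt{T/d}\;\frac{\tilde\beta-\beta}{\sigma}=\frac{T}{4n_1}(U_T+W_T)-\frac{T}{4n_0}(U_T-W_T)+o_p(1).$$

**Part 3: the limit law.** In (6) we have $\operatorname{tr}\mathcal M(\vartheta)=(d+1)a_0+a_2$, where $a_0$ is the conditional mean of $Y$ and $a_2$ is bounded. Lemma 2(c) therefore gives $\langle U_T,W_T\rangle=(n_1-n_0)/T+o_p(1)$.

It follows that $U_T+W_T$ and $U_T-W_T$ have squared norms $4n_1/T+o_p(1)$ and $4n_0/T+o_p(1)$, and inner product $o_p(1)$. By Lemma 2(b), their components along $e_0$ and $\bar b$ are $o_p(1)$. Hence
$$\langle X,\bar b\rangle=o_p(1),\qquad\|X^\perp\|^2=\frac T4\Big(\frac1{n_0}+\frac1{n_1}\Big)+o_p(1).$$
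Lemma 5 gives the stated normal limit.

Under Assumption 3, Lemma 6 gives $(n_1-n_0)/T=e_0^\top M_Te_0=o_p(1)$, which proves the last claim. ∎
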